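# The best possible modulus of stability of linear programming problems in L₂

Claude

*Autonomous unpublished manuscript*

We consider dual pairs of linear programming problems in spaces $L_2$, ordered by their positive cones, with both systems of constraints regular. In finite dimensions a perturbation of size $t$ leaves the optimal pairs within $O(t)$ of the original optimal set. We show that in infinite dimensions this estimate fails for every such problem whose optimal set is norm compact, in particular whenever the optimal pair is unique. Even the bound $o(t\log\log(1/t))$ is impossible. We then construct a regular infinite-dimensional problem with a unique optimal pair which moves by $O(t\log\log(1/t))$. Without assuming compactness, we characterize the regular problems for which the bound $O(t)$ holds, and prove that $o(t\log\log(1/t))$ already implies it.

## Introduction

Robinson [14] proved two things about finite-dimensional linear programs. First, the primal and the dual problem remain solvable under small perturbations exactly when both systems of constraints are regular. Second, the optimal set map is then upper Lipschitz. Nguyen Dinh Hoa [11] carried the first statement over to reflexive Banach spaces. In place of the second, [11, Theorem 2.3] offers upper semicontinuity with no rate.

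Later work gives Lipschitz estimates in infinite dimensions for feasible sets and optimal values; see Renegar [12] and López, Ridolfi and Vera de Serio [10]. Rates for optimal solutions are usually derived from additional hypotheses, such as quadratic growth [3]. One could therefore hope that a suitable extra hypothesis would restore Robinson's estimate at a unique optimal pair in the setting of [11].

We show that for pointwise inequalities in $L_2$ no hypothesis can do this, and we find the best rate that can occur. It is
$$t\log\log(1/t).$$
The lower bound holds for every regular infinite-dimensional problem with a compact optimal set, at all dyadic scales outside a set of density zero. Its constant depends only on the norm of the constraint operator. For the Hausdorff distance between optimal sets, compactness is not needed. We know of no earlier lower bound of this kind. We make no claim about other cones or spaces.

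In Section 1 we estimate from below the size of the sets of almost optimal solutions. We combine a duality between level sets, of the type found by Freund [4], with Hilbert's inequality. The latter is used as in the lower bounds for triangular truncation [8] and for quantum search in an ordered list [7]. In Section 2 we deduce the lower bound for perturbations and characterize upper Lipschitz stability. In Section 3 we construct a problem attaining the bound, using a binary tree for unbounded search (compare [2]) and the Rademacher functions.

## 1. Regularity and the sets of almost optimal solutions

Let $X$ and $Y$ be real $L_2$ spaces over $\sigma$-finite measures, ordered pointwise. This includes $\ell_2$ and $\mathbb R^n$. For $A\in\mathscr L(X,Y)$, $b\in Y$ and $c\in X$ we consider
$$(\mathscr P)\qquad \text{minimize }\langle c,x\rangle\quad\text{subject to } Ax\le b,\ x\ge0,$$
$$(\mathscr D)\qquad \text{maximize }-\langle b,y\rangle\quad\text{subject to } A^*y+c\ge0,\ y\ge0 .$$
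Our dual variable is the negative of the one in [11]. We treat both problems at once in $Z=X\times Y=L_2(\Omega)$, by setting
$$z=(x,y),\qquad Mz=(A^*y,-Ax),\qquad q=(c,b),\qquad s(z)=Mz+q .$$
Then $M^*=-M$ and $\|M\|=\|A\|$, and for all $z,z'$
$$\langle z,s(z')\rangle+\langle z',s(z)\rangle=\langle q,z\rangle+\langle q,z'\rangle. \tag{1.1}$$
The pair $z$ is feasible if $z\ge0$ and $s(z)\ge0$. Its duality gap is then $\langle q,z\rangle=\langle z,s(z)\rangle\ge0$.

Let $F_\gamma$ be the set of feasible pairs with gap at most $\gamma$, and let $S=F_0$. When $S$ is nonempty, it is the product of the optimal sets of $(\mathscr P)$ and $(\mathscr D)$. We write $S(g)$ for the set $S$ formed with $q+g$ in place of $q$. As usual, $f^\pm=\max(\pm f,0)$.

DEFINITION. The problem is *regular* if $b\in\operatorname{int}(AX_++Y_+)$ and $c\in\operatorname{int}(X_+-A^*Y_+)$, that is, if $q\in\operatorname{int}(Z_+-MZ_+)$.

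These are the conditions $(R_p)$ and $(R_d)$ in the form used in [11, Section 2].

We need one consequence of the Lions–Stampacchia theorem [9]. For each $\eta>0$ and $f\in Z$ there is a $z$ with
$$z\ge0,\qquad Mz+\eta z+f\ge0,\qquad \langle z,Mz+\eta z+f\rangle=0. \tag{1.2}$$
The next proposition is essentially known [11, 12].

PROPOSITION 1.1. *The problem is regular if and only if there is a $\kappa>0$ such that*
$$\|z\|\le\kappa\big(\|(Mz)^-\|+\langle q,z\rangle^+\big)\qquad\text{for all } z\ge0. \tag{1.3}$$
*In this case every $F_\gamma$ is weakly compact, and the optimal sets are nonempty and uniformly bounded for all data near $(A,b,c)$.*

Proof. Suppose that the problem is regular and (1.3) fails. Then there are $z_n\ge0$ with $\|z_n\|\to\infty$ and $\|(Mz_n)^-\|+\langle q,z_n\rangle^+\le1$. For every small $g$ we can write $q+g=v-Mu$ with $u,v\ge0$. Hence
$$\langle g,z_n\rangle=\langle v,z_n\rangle+\langle u,Mz_n\rangle-\langle q,z_n\rangle\ge-\|u\|-1 .$$
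Applied to $\pm g$, this contradicts the uniform boundedness principle.

Now assume (1.3). A feasible $z$ satisfies $(Mz)^-\le|q|$, so the closed convex set $F_\gamma$ is bounded. All nearby data $(M',q')$ satisfy (1.3) with $2\kappa$. Let $z_\eta$ solve (1.2) for $M'$ and $f=q'$. Then $\langle q',z_\eta\rangle\le0$ and $(M'z_\eta)^-\le|q'|+\eta z_\eta$, so $\|z_\eta\|\le4\kappa\|q'\|$ for small $\eta$. A weak cluster point as $\eta\to0$ is feasible for $(M',q')$ and has gap zero. Every such point has norm at most $2\kappa\|q'\|$. Feasibility for all nearby $q'$ also gives regularity. ∎

Throughout the rest of Sections 1 and 2 the problem is assumed to be regular. We put
$$\omega(t)=\sup\{\operatorname{dist}(z,S):\ z\in S(g),\ \|g\|\le t\},\qquad r(\gamma)=\sup_{z\in F_\gamma}\operatorname{dist}(z,S).$$

REMARK. An optimal pair $z$ for data $(M',q')$ near $(M,q)$ belongs to $S(q'-q+(M'-M)z)$, and such pairs are uniformly bounded. Hence our upper estimates for $\omega$ remain true, with other constants, when $A$ is perturbed too. The lower estimates use perturbations of $b$ and $c$ only.

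The functions $\omega$ and $r$ are linked by a proximal argument. It is a version of the known passage from metric subregularity to quadratic growth [1].

PROPOSITION 1.2. *If $\gamma>0$ and $0<\rho<r(\gamma)$, then $\omega(2\gamma/\rho)\ge\rho/2$.*

Proof. Take $z\in F_\gamma$ with $\operatorname{dist}(z,S)\ge\rho$, and let $\eta=4\gamma/\rho^2$. By (1.2) with $f=q-\eta z$, there is a $u\in S(g)$ with $g=\eta(u-z)$. Since $M$ is skew,
$$\eta\|u-z\|^2=\langle u-z,\ s(u)+g-s(z)\rangle\le\langle z,s(z)\rangle\le\gamma .$$
Thus $\|u-z\|\le\rho/2$ and $\|g\|\le2\gamma/\rho$. ∎

The following is a form of Freund's duality between level sets [4]. It requires no interior points of the cone.

PROPOSITION 1.3. *Let $e\ge0$, $\|e\|=1$ and $\gamma>0$. There exist $z\in F_\gamma$ and $\tau>0$ such that*
$$z\ge\tau e,\qquad \tau\langle e,s(z)\rangle\ge\gamma/8 .$$

Proof. Let $a_0\ge0$ be the largest number for which some $z^0\in F_\gamma$ satisfies $z^0\ge a_0e$. It exists by weak compactness. For $a>a_0$ the convex set
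$$\{(Mz+q-v,\ \gamma-\langle q,z\rangle-\eta):\ z\ge ae,\ v\ge0,\ \eta\ge0\}\subset Z\times\mathbb R$$
does not contain the origin. It is closed, because by (1.3) the points $z$ associated with a convergent sequence are bounded. Strict separation gives $u\ge0$ and a number $\mu\ge0$ such that
$$Mu+\mu q\ge0,\qquad \langle q,u\rangle+\mu\gamma<a\langle e,Mu+\mu q\rangle .$$

Fix $\bar z\in S$. We have $\langle q,u\rangle=\langle u,s(\bar z)\rangle+\langle\bar z,Mu+\mu q\rangle\ge0$. If $\langle q,u\rangle=\mu=0$, then $u=0$ by (1.3), which contradicts the strict inequality. We may therefore normalize so that $\langle q,u\rangle+\mu\gamma=\gamma$. Then $\mu\le1$, and $z^a=u+(1-\mu)\bar z$ satisfies
$$z^a\in F_\gamma,\qquad a\langle e,s(z^a)\rangle>\gamma .$$
Since $F_\gamma$ is bounded, this forces $a_0>0$. Now take $a=2a_0$, $z=(z^0+z^a)/2$ and $\tau=a_0/2$. ∎

DEFINITION. The *complementarity constant* of the problem is
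$$\theta=\inf_{e\ge0,\ \|e\|=1}\ \sup_{z\in S}\ \langle e,\ z+s(z)\rangle .$$

If $Z$ is infinite-dimensional and $S$ is norm compact, then $\theta=0$. Indeed, a sequence of disjointly supported nonnegative unit vectors tends weakly to zero, and hence uniformly on compact sets.

THEOREM 1.4. *Let $\theta=0$, and let $\gamma_1,\dots,\gamma_N>0$ satisfy $\gamma_{i+1}\le2^{-10}\gamma_i$. Then*
$$\frac{\|A\|}{N}\sum_{i=1}^N\frac{r(\gamma_i)^2}{\gamma_i}\ \ge\ \frac{\log N-1}{16\pi}.$$

Proof. Let $\varepsilon>0$. Choose a unit vector $e\ge0$ such that $\langle e,z+s(z)\rangle\le\varepsilon$ on $S$. Apply Proposition 1.3 to this one vector and to each $\gamma_i$, obtaining $z_i$ and $\tau_i$. Let $\bar z_i$ be the point of $S$ nearest to $z_i$, and put
$$h_i=z_i-\bar z_i,\qquad k_i=Mh_i=s(z_i)-s(\bar z_i),$$
$$Q_{ij}=\frac{\langle h_i^+,k_j^-\rangle+\langle k_i^+,h_j^-\rangle}{\sqrt{\gamma_i\gamma_j}} .$$
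We will show that the matrix $Q$ is small below the diagonal and large above it.

We have $h_i^+\le z_i$, $h_i^-\le\bar z_i$, $k_i^+\le s(z_i)$ and $k_i^-\le s(\bar z_i)$. So for $i<j$, by (1.1),
$$Q_{ji}\le\frac{\langle z_j,s(\bar z_i)\rangle+\langle s(z_j),\bar z_i\rangle}{\sqrt{\gamma_i\gamma_j}}\le\sqrt{\gamma_j/\gamma_i}\le\frac1{32}. \tag{1.4}$$

Next, expand the identity $\langle h_i,k_j\rangle+\langle h_j,k_i\rangle=0$ into positive and negative parts. Discarding the products of two negative parts, we get
$$\sqrt{\gamma_i\gamma_j}\,(Q_{ij}+Q_{ji})\ge\langle h_i^+,k_j^+\rangle+\langle h_j^+,k_i^+\rangle. \tag{1.5}$$
Let $m_i=\min(\tau_ie,\bar z_i)$. Then $h_i^+\ge\tau_ie-m_i$ and $\|m_i\|^2\le\tau_i\langle e,\bar z_i\rangle\le\tau_i\varepsilon$. Therefore
$$\langle h_i^+,k_j^+\rangle\ge\tau_i\langle e,k_j\rangle-\|m_i\|\,\|k_j\|\ge\frac{\tau_i\gamma_j}{8\tau_j}-\tau_i\varepsilon-\sqrt{\tau_i\varepsilon}\,\|k_j\| .$$
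The numbers $\tau_i\le\|z_i\|$ and $\|k_j\|$ are bounded independently of $e$, because all our points lie in $F_{\gamma_1}$. Moreover,
$$\frac{\tau_i\gamma_j}{8\tau_j}+\frac{\tau_j\gamma_i}{8\tau_i}\ge\frac14\sqrt{\gamma_i\gamma_j}.$$
For $\varepsilon$ small enough, (1.5) thus gives $Q_{ij}+Q_{ji}\ge3/16$ for all $i,j$. Together with (1.4), this yields $Q_{ij}-Q_{ji}\ge1/8$ for $i<j$. Hence
$$\sum_{i\ne j}\frac{Q_{ij}}{j-i}\ge\frac18\sum_{n=1}^N\frac{N-n}{n}\ge\frac N8(\log N-1). \tag{1.6}$$

Hilbert's inequality [6] states that
$$\Big|\sum_{i\ne j}\frac{a_ib_j}{j-i}\Big|\le\pi\Big(\sum a_i^2\Big)^{1/2}\Big(\sum b_j^2\Big)^{1/2}$$
for real numbers $a_i,b_j$. Apply it pointwise on $\Omega$ to each of the two terms of $Q_{ij}$, integrate, and use the Cauchy–Schwarz inequality. The left side of (1.6) is then at most $2\pi\|A\|\sum_i\|h_i\|^2/\gamma_i$. Finally, $\|h_i\|\le r(\gamma_i)$. ∎

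In particular, when $\theta=0$ the duality gap cannot grow quadratically with the distance from $S$.

## 2. Regularity and Lipschitz stability

We first show that, when $\theta=0$, a Lipschitz estimate can hold at only a limited number of scales.

THEOREM 2.1. *Let $\theta=0$. For every $\Lambda>0$, the number of integers $k$ with $\omega(2^{-k})\le\Lambda2^{-k}$ is at most*
$$14\exp(302\,\Lambda\|A\|).$$
*Consequently, if $\beta>0$ and $302\,\beta\|A\|<1$, then $\omega(2^{-k})>\beta\,2^{-k}\log k$ for all positive integers $k$ outside a set of density zero.*

Proof. Suppose that $\omega(t)\le\Lambda t$. Put $\rho=3\Lambda t$ and $\gamma=\frac32\Lambda t^2$, so that $2\gamma/\rho=t$. Proposition 1.2 gives $r(\gamma)\le\rho$, that is, $r(\gamma)^2\le6\Lambda\gamma$.

If $N$ of the integers in question are congruent modulo 5, the corresponding numbers $\gamma$ satisfy the hypothesis of Theorem 1.4. Hence $\log N\le1+96\pi\Lambda\|A\|$. Adding over the five residue classes proves the first assertion.

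For the second, take $\Lambda=\beta\log n$. At most $14n^{302\beta\|A\|}=o(n)$ integers $k\le n$ are exceptional. ∎

Let $B\subset\Omega$ be the essential union of the supports of the elements of $S$. By (1.1), $s(z)$ vanishes on $B$ for every $z\in S$. Define $M_B$ on $L_2(B)$ by $M_Bv=1_BMv$.

THEOREM 2.2. *For a regular problem the following are equivalent:*

(a) *$\omega(t)=O(t)$ as $t\to0$;*

(b) *$\omega(t)=o(t\log\log(1/t))$ as $t\to0$;*

(c) *$\theta>0$ and $M_B$ has closed range.*

Proof. We begin with a consequence of $\theta>0$:
$$\|f\|\le\theta\quad\Longrightarrow\quad f\le\bar z+s(\bar z)\ \text{ for some }\bar z\in S. \tag{2.1}$$
Indeed, the convex set $\{z+s(z):z\in S\}-Z_+$ is closed, since $S$ is weakly compact. Its support function is at least $\theta\|e\|$ at every $e\ge0$, and is infinite elsewhere. So it contains the ball of radius $\theta$.

Clearly (a) implies (b).

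Assume (b). Since $\log\log2^k=\log k+O(1)$, Theorem 2.1 gives $\theta>0$. If the range of $M_B$ is not closed, there are unit vectors $v_n\in L_2(B)$, orthogonal to $\ker M_B$, with $M_Bv_n\to0$. Let $a=\theta/(1+\|M\|)$. By (2.1), choose $\bar z_n\in S$ such that
$$\bar z_n+s(\bar z_n)\ge a(|v_n|+|Mv_n|).$$
Then $z_n=\bar z_n+av_n$ is nonnegative and supported in $B$, while $s(z_n)-aM_Bv_n$ is nonnegative and vanishes on $B$. Thus $z_n\in S(-aM_Bv_n)$. But $S-\bar z_n\subset\ker M_B$, so $\operatorname{dist}(z_n,S)\ge a$. Hence $\omega(t)\ge a$ for all $t>0$, contrary to (b). This proves (c).

Assume (c). Let $z\in S(g)$ with $\|g\|\le t$ small, and put $s'=s(z)+g\ge0$. By Proposition 1.1, the following estimates are uniform in $z$ and $g$. Set $e=1_{\Omega\setminus B}\,z+1_Bs'$. For every $\bar z\in S$,
$$0\le\langle e,\bar z+s(\bar z)\rangle=\langle z,s(\bar z)\rangle+\langle\bar z,s'\rangle=\langle g,\bar z-z\rangle. \tag{2.2}$$
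Since $\theta>0$, we obtain $\|e\|=O(t)$. It follows that
$$1_B\,s(1_Bz)=M_B(1_Bz-\bar z)$$
has norm $O(t)$. As the range of $M_B$ is closed, there is a $z'\in L_2(B)$ with $1_Bs(z')=0$ and $\|z'-z\|=O(t)$. Because $z+s'\ge0$, the number $\delta=\|(z'+s(z'))^-\|$ is $O(t)$.

By (2.1), there is a $\bar z\in S$ with $\delta(\bar z+s(\bar z))\ge\theta(z'+s(z'))^-$. Put
$$z''=\frac{\theta z'+\delta\bar z}{\theta+\delta}.$$
The functions $z''$ and $s(z'')$ have disjoint supports and a nonnegative sum. Hence $z''\in S$, and $\|z''-z\|=O(t)$. This proves (a). ∎

For small $t$, let $\omega_H(t)$ be the supremum of the Hausdorff distances between $S(g)$ and $S$ over $\|g\|\le t$.

COROLLARY 2.3. *For every regular problem in which $X$ or $Y$ is infinite-dimensional,*
$$\limsup_{t\to0}\frac{\omega_H(t)}{t\log\log(1/t)}\ \ge\ \frac1{302\,\|A\|}.$$
*If $S$ is norm compact, the same inequality holds for $\omega$.*

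Proof. Applying (1.3) to disjointly supported unit vectors shows that $A\ne0$. If $S$ is compact, then $\theta=0$ and Theorem 2.1 applies.

Otherwise $S$ contains two points $z_1\ne z_2$. Let $g=t(z_1-z_2)$ with $t>0$ small, and let $z\in S(g)$. The relation (2.2), which did not use (c), gives $\langle z_1-z_2,z_2-z\rangle\ge0$. So $\|z_1-z\|\ge\|z_1-z_2\|$, and $\omega_H$ does not tend to zero. ∎

## 3. A problem with the best possible stability

We now show that the iterated logarithm is attained. Define integers and intervals of integers by
$$n_0=1,\qquad n_{i+1}=n_i+2^{2^i},\qquad \Delta_i=[n_i,n_{i+1}),$$
and let $d_k=2^i$ for $k\in\Delta_i$. By induction $n_i\le2^{2^i}$, so $n_{i+1}\ge2n_i$. Also $n_i\ge2^{2^{i-1}}$ for $i\ge1$. Hence
$$d_k=O(\log k)\ \text{ as } k\to\infty,\qquad d_j\ge d_k/2\ \text{ whenever } j\ge k/2. \tag{3.1}$$

The first step produces feasible points at all scales for an auxiliary problem in a sequence space. We denote its coordinate vectors by $e_v$.

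PROPOSITION 3.1. *There exist a countable set $V$, an index $o\in V$, a bounded skew operator $T_0$ on $\ell_2(V)$ and a vector $\lambda\in\ell_2(V)_+$ with the following property. For each $k\ge1$ there is a $w\ge0$ such that*
$$T_0w+\lambda\ge2^{-k}e_o,\qquad w_o=\frac{2^{-k}}{d_k},\qquad\|w\|\le3\cdot2^{-k},\qquad\langle\lambda,w\rangle\le\frac{6\cdot4^{-k}}{d_k}.$$

Proof. We form a binary tree $\mathscr T$ of intervals of integers. Its root is $I_*=[1,\infty)$. The interval $[n_i,\infty)$ has left child $\Delta_i$ and right child $[n_{i+1},\infty)$. Finite intervals are halved until they become singletons, which are the leaves. Write $I'$ and $I''$ for the left and right children of $I$.

Define a matrix $G$ by
$$\langle Gx,y\rangle=\sum_{I\text{ not a leaf}}\big[x_I(y_{I'}+y_{I''}-y_I)-x_{I'}y_{I''}\big].$$
Fix $k$. Let $\chi$ be the indicator of the nodes containing $k$, and $\psi$ the indicator of the nodes $I'$ for which $k\in I''$. Since $\chi_I=\chi_{I'}+\chi_{I''}$, reading off the coefficients gives
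$$G\chi=-e_{I_*}+\psi+e_{\{k\}},\qquad G^*\chi=-\psi. \tag{3.2}$$

Let $\alpha$ be the diagonal matrix with entries $\alpha_I=d_{\min I}^{-1/2}$, and put $\widetilde G=\alpha G\alpha^{-1}$. The entry of $G$ in row $J$ and column $I$ can be nonzero only if $I$ is $J$, its parent or its left sibling. In each case $\alpha_J\le\alpha_I$. Thus every row and column of $\widetilde G$ has at most four nonzero entries, each of modulus at most 1, and $\widetilde G$ is bounded on $\ell_2(\mathscr T)$.

Call a node *marked* if it is a left child or a leaf. Put $p_I=\alpha_I2^{-\max I}$ for marked $I$, and $p_I=0$ otherwise. Distinct left children have distinct maxima. Hence $p\in\ell_2(\mathscr T)$, and
$$\sum_{I\ni k,\ I\text{ marked}}2^{-\max I}\le3\cdot2^{-k}. \tag{3.3}$$

Let $V$ consist of two copies of $\mathscr T$, and let $o$ be the root of the second copy. Set
$$T_0(x,y)=(\widetilde G^*y,-\widetilde Gx),\qquad\lambda=(p,p),\qquad w=2^{-k}\big(\alpha\chi,\ d_k^{-1}\alpha^{-1}\chi\big).$$
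Then $w_o=2^{-k}/d_k$, and by (3.2)
$$T_0w=2^{-k}\big(-d_k^{-1}\alpha^{-1}\psi,\ \ e_{I_*}-\alpha\psi-\alpha e_{\{k\}}\big).$$
Every node $I$ in the support of $\psi+e_{\{k\}}$ is marked and satisfies $\max I\le k$ and $\alpha_I^2\ge1/d_k$. Also $\psi_{\{k\}}=0$. This gives $T_0w+\lambda\ge2^{-k}e_o$.

Every marked node containing $k$ has $\alpha_I^2=1/d_k$, so (3.3) gives the bound for $\langle\lambda,w\rangle$.

Finally, the infinite nodes containing $k$ have $\alpha_I^2=1,\frac12,\dots,1/d_k$. There are $d_k+1$ finite nodes containing $k$, each with $\alpha_I^2=1/d_k$. Hence $\|\alpha\chi\|^2\le4$ and $\|\alpha^{-1}\chi\|^2\le4d_k^2$, which gives the bound for $\|w\|$. ∎

The second step uses the coordinate $o$ to control the norm of the whole vector. Let $H=L_2([0,1];\ell_2(V))$, which is an $L_2$ space over $[0,1]\times V$. We let $T_0$ act pointwise and regard $\lambda$ as a constant function.

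Let $R:H\to L_2[0,1]$ be the isometry taking an orthonormal basis of $H$ to the Rademacher functions. Khintchine's inequalities give $\|Ru\|_4\le3^{1/4}\|u\|$ and $\|Ru\|_1\ge3^{-1/2}\|u\|$. Since $Ru$ has mean zero, it follows that
$$\int_0^1(Ru)^-\ge\tfrac14\|u\|,\qquad\|R^*\varphi\|\le2\|\varphi\|_{4/3}. \tag{3.4}$$
With $\varepsilon=1/288$, define a bounded skew operator on $H$ by
$$Tu=T_0u+\varepsilon\,(Ru)\,e_o-\varepsilon R^*u_o ,$$
where $u_o\in L_2[0,1]$ is the coordinate of $u$ with index $o$.

PROPOSITION 3.2. *There are constants $K$ and $k_0$ such that, whenever $u,g\in H$, $u\ge0$, $Tu+\lambda+g\ge0$ and $k\ge k_0$,*
$$\|u\|\le K\big(2^{-k}+d_k2^k\langle\lambda,u\rangle+d_k\|g\|\big). \tag{3.5}$$

Proof. Choose $k_0$ so that $2^{-k/4}\le\varepsilon/d_k$ for all $k\ge k_0$. Put
$$\sigma=\varepsilon Ru,\qquad f=g-\varepsilon R^*u_o,\qquad \gamma(\xi)=\langle\lambda,u(\xi)\rangle_{\ell_2},$$
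$$\Gamma=\int_0^1\gamma=\langle\lambda,u\rangle,\qquad \delta=2^k\Gamma+2^{-k}/d_k .$$
For almost every $\xi$ we have $T_0u(\xi)+\lambda+f(\xi)+\sigma(\xi)e_o\ge0$. Take the scalar product with the vector $w$ of Proposition 3.1 at scale $j$, use the skewness of $T_0$, and multiply by $2^j$. For almost every $\xi$ and all $j\ge1$ we obtain
$$u_o(\xi)-\frac{\sigma(\xi)}{d_j}\le2^j\gamma(\xi)+\frac{6\cdot2^{-j}}{d_j}+3\|f(\xi)\|_{\ell_2}. \tag{3.6}$$
Take $j=k$ and integrate over the set where $\sigma<0$. Since $u_o\ge0$, (3.4) gives
$$\frac{\varepsilon\|u\|}{4d_k}\le6\delta+3\|f\|. \tag{3.7}$$

To estimate $f$, we use (3.6) with $j$ depending on $\xi$. Let $v=\max(1,\sqrt{\gamma/\Gamma})$, with $v=1$ if $\Gamma=0$. Then $\|v\|_2\le\sqrt2$, and the set $E=\{v>2^{k/2}\}$ has measure at most $2^{-k}$. By Hölder's inequality,
$$\|1_Eu_o\|_{4/3}\le2^{-k/4}\|u\|\le\varepsilon\|u\|/d_k .$$
For $\xi\notin E$, choose the integer $m$ with $2^m\le v(\xi)<2^{m+1}$, and take $j=k-m\ge k/2$. By (3.1) and (3.6),
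$$u_o(\xi)\le12\,\delta\,v(\xi)+3\|f(\xi)\|_{\ell_2}+2|\sigma(\xi)|/d_k .$$
These two estimates give $\|u_o\|_{4/3}\le17\delta+3\|f\|+3\varepsilon\|u\|/d_k$.

By (3.4), $\|f\|\le\|g\|+2\varepsilon\|u_o\|_{4/3}$. Since $6\varepsilon\le1/2$, we conclude that
$$\|f\|\le2\|g\|+68\,\varepsilon\delta+12\,\varepsilon^2\|u\|/d_k .$$
Substitute this into (3.7). As $36\varepsilon=1/8$ and $204\varepsilon<1$, we get $\varepsilon\|u\|/(8d_k)\le7(\delta+\|g\|)$. This is (3.5) with $K=56/\varepsilon$. ∎

THEOREM 3.3. *Let $X=Y=H$, $A=-T$ and $b=c=\lambda$. This infinite-dimensional problem is regular, its only optimal pair is $(0,0)$, and as $t,\gamma\to0$*
$$\omega(t)=\omega_H(t)=O\big(t\log\log(1/t)\big),\qquad r(\gamma)^2=O\big(\gamma\log\log(1/\gamma)\big).$$
*The first estimate also holds for perturbations of size $t$ of all of $A$, $b$ and $c$.*

Proof. Here $M(x,y)=(Ty,Tx)$ and $q=(\lambda,\lambda)$. For $u\ge0$, apply (3.5) with $k=k_0$ to $nu$ and $g=n(Tu)^-$. Dividing by $n$ and letting $n\to\infty$, we get
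$$\|u\|\le K'\big(\|(Tu)^-\|+\langle\lambda,u\rangle\big) \tag{3.8}$$
for a constant $K'$. For $x,y\ge0$ we have $\|(x,y)\|\le\|x+y\|$. So (3.8) with $u=x+y$ gives (1.3), and the problem is regular.

Let $(x,y)\in S(g)$, where $g=(g_1,g_2)$ and $\|g\|\le t$. The vector $u=(x+y)/2$ satisfies
$$Tu+\lambda+\tfrac12(g_1+g_2)\ge0,\qquad\langle\lambda,u\rangle=-\tfrac12\langle g,(x,y)\rangle\le t\|u\| .$$
Hence, for all $k\ge k_0$,
$$\|u\|\le K\big(2^{-k}+d_k2^kt\|u\|+d_kt\big).$$
For $t=0$ this gives $u=0$, so $S=\{0\}$.

For small $t>0$, take the largest $k$ with $2Kd_k2^kt\le1$. Then $k_0\le k\le\log_2(1/t)$ and $2^{-k}<4Kd_{k+1}t$. By (3.1),
$$\|(x,y)\|\le2\|u\|\le4K(2^{-k}+d_kt)=O\big(t\log\log(1/t)\big).$$
Perturbations of $A$ are covered by the Remark in Section 1.

If $(x,y)\in F_\gamma$, then $u=(x+y)/2$ satisfies $Tu+\lambda\ge0$ and $\langle\lambda,u\rangle\le\gamma$. The estimate for $r$ follows from (3.5) with $2^{-k}$ within a factor 2 of $\sqrt{\gamma\log\log(1/\gamma)}$. ∎

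Thus the order of the bound in Corollary 2.3 is exact, and $o$ cannot be replaced by $O$ in Theorem 2.2(b).

REMARK. Compactness cannot be omitted from the second assertion of Corollary 2.3. Take
$$X=H,\qquad Y=H\times\mathbb R,\qquad Ax=(-Tx,\langle\lambda,x\rangle),\qquad b=(\lambda,1),\qquad c=0 .$$
By (3.8), there is a constant $K''$ such that $\|x\|\le K''\|(Ax)^+\|$ and $\|y\|\le K''(\|(A^*y)^-\|+\langle b,y\rangle)$ for all $x,y\ge0$. So the problem is regular, and $S$ is the product of the whole primal feasible set with $\{0\}$.

For $(x,y)\in S(g)$ with $\|g\|\le t$, both $\|(A^*y)^-\|$ and $\langle b,y\rangle$ are $O(t)$, so $\|y\|=O(t)$. For a regular system, the distance from a bounded $x\ge0$ to the feasible set is $O(\|(Ax-b)^+\|)$ [13]. Hence $\omega(t)=O(t)$.

Finally, consider the case $X=\mathbb R^n$, $Y=\mathbb R^m$. The range of $M_B$ is closed. By the Goldman–Tucker theorem [5], some $z\in S$ has all coordinates of $z+s(z)$ positive, so $\theta>0$. Thus every regular finite-dimensional problem satisfies condition (c) of Theorem 2.2, and we recover Robinson's estimate [14].
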